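# Local Anomaly Detection from a Bounded Number of Nominal Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A local anomaly detector compares a test sample on $T$ locations with $n$ nominal samples. If every location has its own unknown law, local p-values have resolution about $1/n$, which suggests that $n$ must grow with $T$. We show that it need not. Consider independent locations and an arbitrary family of patterns of atypical values. We construct a composite score that uses $O(1/\epsilon)$ nominal samples. It detects every pattern whenever an oracle that knows the nominal law can do so after a random $\epsilon$ fraction of the pattern is removed. The sample size does not depend on $T$, the law or the family, and its order is optimal. For Poisson counts we find the exact worst-case price of an unknown background: a factor $1+1/n$ in its intensity. When anomalies are defined by nearest neighbor distances under the unknown law itself, $\Theta(\log T)$ samples are necessary and sufficient, with no condition on dimension or smoothness.

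## 1 Introduction

Network traces, traffic counts, sensor fields and images are recorded at a large number $T$ of locations, and an anomaly usually disturbs few of them. Each location has its own nominal behavior, known only through $n$ anomaly-free samples. Saligrama and Zhao [1] formalized this problem and identified its main obstacle. A p-value estimated at one location has resolution about $1/n$, while a search over all locations needs resolution about $1/T$. They proposed to pool local nearest neighbor distances into a composite score and to rank that score afterwards. Ranking controls false alarms for small $n$, but their optimality results first let $n\to\infty$. This leaves open whether a detector with $n\ll T$ can have the power of one that knows the nominal law. We show that it can, for every family of anomaly shapes.

General families of anomalies have been studied mainly for a known, homogeneous null [2, 3, 4]. Results for an unknown null usually borrow strength across locations. Permutation and rank tests approach the oracle for intervals and sparse sets when the monitored units share their nominal laws [5, 6, 7]. Unknown edge probabilities in a random graph can be handled when they have rank one [8]. Analyses of nearest neighbor detectors [9, 10] rest on the convergence of empirical distances. In our setting the locations share nothing, and with bounded $n$ none of their laws can be estimated consistently.

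The closest work is that of Donoho and Kipnis [11], who compare two Poisson tables with unknown rates under unstructured sparse alternatives. At high counts, higher criticism of binomial p-values loses a factor of two relative to known rates. At low counts it loses much more. The factor $1+1/n$ is also familiar for Gaussian data with unknown means and known variances, where one subtracts the training average. We obtain this factor for every Poisson background and every family of added configurations. This includes backgrounds so sparse that most locations have no training event.

Sec. 2 and Sec. 3 describe the model and the oracle, and Sec. 4 constructs the scores. We pool the test sample with the training samples, so that its conditional null law is known, and solve a convex program for this law. The main step is to show that the expected value of the program is controlled by the oracle's errors, although the pooled law is far from the true one. Sec. 5 states the guarantees and matching lower bounds. Proofs are in the appendix.

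Several of our tools are classical. Conditioning on pooled counts goes back to [12], and ranking is the calibration used in [1, 9, 13]. The convex program is a modulus in the sense of Fuglede [14]. Lemma 8(a) follows from the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [15]. Lemma 11 adapts the two-point comparison behind the inequalities of Bennett and Hoeffding [16, 17].

## 2 Anomaly Model

A sample is $x=(x_v)_{v\in V}$, where $|V|=T$ and $x_v$ lies in a complete separable metric space. A location may represent a whole window or patch. The nominal law is an unknown product $P=\bigotimes_v P_v$. We observe IID samples $x^{(1)},\dots,x^{(n)}$ from $P$ and an independent test sample $\eta$.

**Definition 1.** A *pattern* $a=(a_v)_{v\in S}$ assigns values to a nonempty set $S\subset V$. The law $P^a$ is obtained from $P$ by overwriting the coordinates in $S$ with $a$. The *diluted* law $P^{a,\epsilon}$ overwrites each of them independently with probability $1-\epsilon$.

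We are given measurable sets $O_v$ of atypical values, with
$$P_v(O_v)\le 1/2 . \tag{1}$$
We are also given a family $\mathcal A$ of patterns with $a_v\in O_v$, measurable for each support $S$ and otherwise arbitrary. The hypotheses are
$$H_0:\ \eta\sim P,\qquad H_1:\ \eta\sim P^a\ \text{ for some }a\in\mathcal A .$$
The laws agree outside $S$, which is the Mask assumption of [1].

We also treat a *count model*. Here the $x_v$ are independent Poisson variables with unknown means $\lambda_v\ge0$. An anomaly adds to the counts a vector from an arbitrary known family $\mathcal A\subset\mathbb Z_+^V\setminus\{0\}$.

The scope of the results is as follows.

**(a) Shapes:** Unknown radii, complex shapes, graded amplitudes and multiple anomalies are all choices of $\mathcal A$.

**(b) Unknown atypical values:** Theorem 5 defines anomalies relative to $P$. It needs neither the sets $O_v$ nor (1).

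**(c) Dependence:** Our power guarantees need independent locations, or windows that are independent given their boundaries (Corollary 6). False alarm control by ranking needs neither.

**(d) Computation:** The convex programs can have exponential size, and the absolute constants are not optimized. The results concern sample size.

### 2.1 Applications

**Sensor fields.** The set $O_v$ consists of the readings above an alarm level, which each sensor exceeds at its own unknown rate. The family may contain all connected clusters of a given size, or all paths of an intruder.

**Networks.** Locations are pairs of vertices, and every edge has its own unknown probability, at most $1/2$. The family is any collection of planted subgraphs.

**Traffic and epidemics.** Counts have an unknown baseline that varies freely in space and time. An incident adds a configuration of events.

## 3 Problem Formulation and the Oracle

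We write $\mu f=\int f\,d\mu$. An *oracle test* is a $[0,1]$-valued function $\phi$ of the test sample that may depend on the nominal law in any way.

**Definition 2.** The family $\mathcal A$ is *$(\alpha,\gamma)$-detectable at dilution $\epsilon$* if some $\phi$ satisfies $P\phi\le\alpha$ and $P^{a,\epsilon}\phi\ge\gamma>0$ for all $a\in\mathcal A$.

In the count model, $\mathcal A$ is *$(\alpha,\gamma)$-detectable at intensity $\Lambda\lambda$* if some $\phi$ satisfies $\mathbb E\phi(x)\le\alpha$ and $\mathbb E\phi(x+a)\ge\gamma>0$ for all $a\in\mathcal A$, where $x$ has Poisson means $\Lambda\lambda_v$.

An oracle can simulate training data, so no detector does better than the oracle with $\epsilon=0$ or $\Lambda=1$. We ask how small $\epsilon$ or $\Lambda-1$ can be made with $n$ samples.

### 3.1 From Scores to Detectors

Let $\Gamma(\eta)\ge0$ be a score computed from $\eta$ and the training data, possibly with randomization. For $\delta\in(0,1)$, the *rank rule* scores $\ell=\lceil1/\delta\rceil-1$ further nominal samples in the same way. It declares an anomaly if $\Gamma(\eta)$ strictly exceeds all their scores. By exchangeability its false alarm probability is at most $\delta$ for every nominal law.

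Write $\mathbb E_0$ and $\mathbb E_a$ for expectation under $H_0$ and under the anomaly $a$, including over the training data.

**Lemma 1.** *Suppose that*
$$\mathbb E_0\Gamma\le c,\qquad \mathbb E_a\Gamma^{-1/r}\le1\quad\text{for all }a\in\mathcal A. \tag{2}$$
*Then the rule $\Gamma>\delta^r$ has false alarm probability at most $c/\delta^r$ and miss probability at most $\delta$. The rank rule has miss probability at most $\delta+c/\delta^{r+1}$.*

This follows from Markov's inequality and a union bound. In particular, thresholding makes both errors at most $c^{1/(r+1)}$.

## 4 Composite Scores from Pooled Samples

Fix $\epsilon\in(0,1)$ and put $r=4/\epsilon$, $\theta=\sqrt{1-\epsilon}$ and $N=n+1$. After discarding at most three samples, we assume that $4$ divides $N$.

**Algorithm:**

**(Step 1)** At each $v$ form the column $(\eta_v,x_v^{(1)},\dots,x_v^{(n)})$. Let $Z$ be the number of its entries outside $O_v$. Define a multiset $L_v$, a law $\hat P_v$, a symbol $y_v$ and a Markov kernel $Q_v$ as follows.

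- If $Z>N/4$, call $v$ *regular*. Let $L_v$ consist of the entries in $O_v$, and replace the other entries by a blank $*$. Let $\hat P_v$ be the empirical law of the resulting column and $y_v$ its first entry. Put $Q_v(y,\cdot)=\theta\delta_y+(1-\theta)\hat P_v$.
- If $Z\le N/4$, call $v$ *crowded*. Let $L_v$ consist of the first $3N/4$ entries in $O_v$, and put $\hat P_v=\frac14\delta_*+\frac34\delta_\bullet$. If $\eta_v\in O_v$, set $y_v=\bullet$ with probability $3N/(4(N-Z))$. In all other cases set $y_v=*$. Put $Q_v(y,\cdot)=\frac12\delta_y+\frac12\hat P_v$.

The size of $L_v$ identifies the case. Hence $L=(L_v)$ determines $\hat P=\bigotimes\hat P_v$ and $Q=\bigotimes Q_v$.

**(Step 2)** Call a product law $\kappa$ on the support of $\hat P$ *admissible* if there is a pattern $a\in\mathcal A$, with support $S$, such that:

- $a_v\in L_v$ for all $v\in S$;
- $\kappa_v=\delta_{a_v}$ at regular $v\in S$, and $\kappa_v(*)\le1/8$ at crowded $v\in S$;
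- $\kappa_v=\hat P_v$ for $v\notin S$.

**(Step 3)** Over functions $G\ge0$ on the support of $\hat P$, solve
$$\text{minimize }\ \hat P(G^r)\quad\text{subject to }\ \kappa QG\ge1\ \text{ for all admissible }\kappa. \tag{3}$$
Output $\Gamma=(QG^r)(y)$.

The function $G=1$ is feasible and the objective is strictly convex, so there is a unique minimizer. The program depends only on the multiplicities in $L$ and on which tuples belong to $\mathcal A$. Thus $\Gamma$ is measurable.

**Count data.** Let $E$ be a finite set and $o\in[0,\infty)^E$. Let $\nu_o$ be the product law on $\{0,1\}^E$ in which coordinate $e$ equals one with odds $o_e$. Let $\nu_o^S$ be the same law with the coordinates in $S$ set to one. For a family $\mathcal S$ of subsets of $E$, define
$$\operatorname{Mod}(\mathcal S,o)=\inf\{\nu_o(G^r):\ G\ge0,\ \nu_o^SG\ge1\text{ for all }S\in\mathcal S\}. \tag{4}$$

Fix $R\in(1,3]$ and put $r=(R+1)/(R-1)$. Take $E$ to be the set of events in all $n+1$ samples. Let $\mathcal S$ consist of the subsets whose vector of counts by location lies in $\mathcal A$. Let $G$ attain (4) with all odds equal to $R/n$. Let $Q$ change each zero to one independently with probability $(R-1)/(n+R)$, so that $\nu_{1/n}Q=\nu_{R/n}$. The score is $\Gamma=(QG^r)(y)$, where $y$ marks the events of the test sample.

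**Nearest neighbors.** A *profile* is a vector $\mu=(\mu_v)_{v\in S}$ of amplitudes $\mu_v\ge1$, with $S\ne\emptyset$. Let $\mathcal M$ be any family of profiles, and fix $0<\epsilon<\tau\le1/4$. Use three batches of $m$ nominal samples.

Let $\hat D_v(z)$ be the distance from $z$ to its $\lceil\tau m\rceil$-th nearest neighbor at location $v$ in the first batch. Let $\hat\rho_v$ be the empirical $3/4$-quantile of $\hat D_v$ on the second batch. Run Steps 1–3 on the third batch, with $O_v=\{\hat D_v>\hat\rho_v\}$ and
$$\hat{\mathcal A}=\bigcup_{\mu\in\mathcal M}\ \{(a_v)_{v\in S}:\ \hat D_v(a_v)>\mu_v\hat\rho_v\text{ for all }v\in S\}. \tag{5}$$
Here $S$ is the support of $\mu$. For each support this is an open set. Normalizing local distances by a quantile follows [1].

## 5 Theoretical Properties of the Scores

Our main result holds uniformly over dimensions, laws and families.

**Theorem 2.** *Let $r=4/\epsilon$ and $N\ge12800\,r$. Let $P$ be any product law satisfying (1). If $\mathcal A$ is $(\alpha,\gamma)$-detectable at dilution $\epsilon$, then the score of Steps 1–3 satisfies (2) with $c=\alpha/\gamma^r$.*

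The score uses none of $P$, $\phi$, $\alpha$ and $\gamma$. Consider any sequence of problems in which the oracle's false alarm probability vanishes, while its power at dilution $\epsilon$ stays bounded away from zero. By Lemma 1, both of our errors can then be made to vanish with a *fixed* number of nominal samples.

For counts the comparison is sharp for every $n$.

**Theorem 3.** *Let $n\ge1$, $R\in(1,3]$, $r=(R+1)/(R-1)$ and $\Lambda=R(1+1/n)$. If $\mathcal A$ is $(\alpha,\gamma)$-detectable at intensity $\Lambda\lambda$, then the count score at intensity $\lambda$ satisfies (2) with $c=\alpha/\gamma^r$.*

Since $R$ can be arbitrarily close to one, every factor above $1+1/n$ suffices. With one nominal sample we detect whatever an oracle detects in a background slightly more than twice as intense. The next result shows that these prices cannot be lowered.

**Theorem 4.** *Fix $n\ge1$ and $\delta\in(0,1)$.*

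*(a) Let $1\le\Lambda<1+1/n$. There are a family $\mathcal A$ and a set of intensities such that $\mathcal A$ is $(\delta,1-\delta)$-detectable at $\Lambda\lambda$ for every $\lambda$ in the set. However, for every detector with $n$ nominal samples, the worst-case false alarm and miss probabilities over this set sum to at least $1-\delta$.*

*(b) Let $0<\epsilon\le1/(2n+2)$. The same holds for binary laws satisfying (1), with detectability at dilution $\epsilon$.*

We next let the unknown law determine what is anomalous. Let $D_v^\pm(z)$ be the $(\tau\pm\epsilon)$-quantile of the distance from $z$ to $x_v\sim P_v$. Let $\rho_v^\pm$ be the $(3/4\pm\epsilon)$-quantile of $D_v^\pm(x_v)$. Define $\mathcal A^-(P)\subset\mathcal A^+(P)$ as in (5), using respectively
$$D_v^-(a_v)>\mu_v\rho_v^+\qquad\text{and}\qquad D_v^+(a_v)>\mu_v\rho_v^- .$$
These are inner and outer population versions of (5).

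**Theorem 5.** *Let $r=4/\epsilon$ and $\alpha_0=\delta^2(\delta/2)^r$. Suppose that $4$ divides $m+1$ and*
$$m\ge\max\{12800\,r,\ \epsilon^{-2}\log(6T/\alpha_0^2)\}.$$
*Let $P$ be any product law for which $\mathcal A^+(P)$ is $(\alpha_0,1/2)$-detectable at dilution $\epsilon$. Then the rank rule with the nearest neighbor score has false alarm probability at most $\delta$. It misses each pattern in $\mathcal A^-(P)$ with probability at most $5\delta$.*

The total sample size is $O(\epsilon^{-2}\log T+\epsilon^{-3}\log(2/\delta)+1/\delta)$. It does not depend on the dimension of the windows or on $\mathcal M$.

In a Markov random field, separated windows are independent given their boundaries. Write a sample as $(\omega,x)$, where $\omega$ collects the separating variables. Suppose that, given $\omega$, the law of $x$ is $P^\omega=\bigotimes_vP_v(\cdot\mid c_v(\omega))$. The boundary maps $c_v$ are known, and each of their values has probability at least $q$. An anomaly leaves $\omega$ nominal and inserts a pattern from $\mathcal A^-(P^\omega)$, which may depend on $\omega$.

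**Corollary 6.** *Suppose an oracle test has false alarm probability at most $\alpha_0$. Suppose also that, for every $\omega$, its conditional power against each $\epsilon$-diluted pattern of $\mathcal A^+(P^\omega)$ is at least $1/2$. Then $\lceil12m/q\rceil+\ell$ nominal samples suffice for false alarm probability $\delta$ and miss probability $6\delta$.*

### 5.1 Pooling vs. Multiple Comparisons

The Bonferroni rule applied to local rank p-values cannot reject at level $\delta$ unless $n+1\ge T/\delta$. Estimated likelihood ratios have a similar difficulty. If binary locations have rates near $T^{-1/2}$ and $n$ is fixed, a nominal sample contains about $\sqrt T$ values never seen at their locations. Program (3) avoids estimating these probabilities. It uses only which patterns can be assembled from the pooled data, and how they overlap.

**Where resolution still matters:** The logarithm in Theorem 5 is necessary. It is also essential that the oracle has to detect every pattern. Under the Bayesian criterion of [1], which averages over a uniform location and uniform anomalous values, no detector avoids the resolution limit.

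**Proposition 7.** *(a) There are binary laws and a family $\mathcal M$ satisfying the hypothesis of Theorem 5 for which the worst-case false alarm and miss probabilities of every detector sum to at least $1-\sqrt{2^n/T}$.*

*(b) Let $T\ge8$ and $n\ge1$. Suppose the anomaly writes a uniform value from $\{0,\dots,K\}$ at a uniform location. For every detector there is a product law under which its power exceeds its false alarm probability by at most $\frac32(n/T)^{1/3}$, while an oracle has no false alarms and power $1-2/(K+1)$.*

## 6 Appendix

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The following lemma turns the mean constraints in (3) and (4) into the power bound in (2).

**Lemma 8.** *Let $r\ge2$. Let $\kappa$ be a product law and $Q$ a product kernel on a finite product space. If $G\ge0$ and $\kappa QG\ge1$, then $\kappa[(QG^r)^{-1/r}]\le1$ in each of the following cases.*

*(a) $Q_v(y,\cdot)\ge\frac2{r+1}\kappa_vQ_v$ for all $v$ and all $y$ in the support of $\kappa_v$.*

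*(b) The coordinates are binary and $G$ is increasing. Each $\kappa_v$ has positive finite odds, and $Q_v$ fixes the state one and multiplies these odds by $R=(r+1)/(r-1)$.*

*Proof.* Write $\mathsf Hf=1/\kappa(1/f)$, $\mathsf Qf=(Qf^r)^{1/r}$ and $\mathsf Mf=\kappa Qf$. It suffices to prove $\mathsf H\mathsf Qf\ge\mathsf Mf$ for positive $f$, increasing in case (b), and then let $f$ decrease to $G$.

This inequality passes to products. For two factors,
$$\mathsf H_2\mathsf H_1\mathsf Q_1\mathsf Q_2f\ \ge\ \mathsf H_2\mathsf M_1\mathsf Q_2f\ \ge\ \mathsf H_2\mathsf Q_2\mathsf M_1f\ \ge\ \mathsf M_2\mathsf M_1f,$$
where the middle step is Minkowski's inequality. Each operation preserves monotonicity in the other coordinates. We may therefore consider one coordinate.

(a) Put $s=1/r$, $t=(1-s)/(1+s)$ and $\nu=\kappa Q$, and scale so that $\nu f^r=1$. On the support of $\kappa$ we can write $Q=tM+(1-t)\nu$, where $M$ is a Markov kernel with $\kappa M=\nu$. The function $x=Mf^r$ satisfies $\kappa x=1$ and $\kappa x^s\ge\nu f$. Also $Qf^r=u$, where $u=1-t+tx$.

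For $F(x)=u^{-s}+x^s$ we have
$$F''(x)=s(1-s)\,(t\,u^{-2-s}-x^{s-2}).$$
Since $u\ge tx$ and $u\ge x^t$, we have $u^{2+s}\ge tx^{2-s}$, so $F$ is concave. By Jensen's inequality, $\kappa u^{-s}+\nu f\le F(1)=2$. The product of the two terms is therefore at most one.

(b) Put $b=\kappa(1)$, $w=Q(0,1)$, $c=b+(1-b)w$ and $k=1+c-w$. Then $1-bc=(1-b)k$ and $R=c/(c-w)$, so $c-w=w(r-1)/2$. Scale so that $f(0)=1$ and $f(1)=1+x$ with $x\ge0$. We must show
$$\frac b{1+x}+\frac{1-b}{\mathsf Qf(0)}\le\frac1{1+cx}.$$
This is equivalent to $\mathsf Qf(0)\ge J(x)$, where
$$J(x)=\frac{(1+x)(1+cx)}{1+kx}=1+wx+\frac{(c-w)(1-w)x^2}{1+kx}.$$
Using $k\ge c$ and Bernoulli's inequality,
$$J'(x)\le w\Big[1+(r-1)\frac{(1-w)x}{1+cx}\Big]\le w\Big(\frac{1+kx}{1+cx}\Big)^{r-1}=w\Big(\frac{1+x}{J(x)}\Big)^{r-1}.$$
Integration gives $J(x)^r\le1-w+w(1+x)^r=\mathsf Qf(0)^r$. □

## 7 Proof of Theorem 2

We first identify the conditional law of $y$.

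**Lemma 9.** *Given $L$, the law of $y$ is $\hat P$ under $H_0$. It is admissible under $P^a$ for every $a\in\mathcal A$.*

*Proof.* The columns are independent, so we consider one of them. At a regular nominal location the claim follows from exchangeability. At a regular anomalous location, $y_v=a_v\in L_v$.

Given which entries lie in $O_v$, the nominal entries among them are IID from $P_v(\cdot\mid O_v)$. A crowded list has fixed length, and at an anomalous location it always contains $a_v$. Hence, conditionally on crowding, $L_v$ is independent of $y_v$. At a nominal crowded location,
$$\Pr(y_v=\bullet\mid Z)=\frac{N-Z}N\cdot\frac{3N}{4(N-Z)}=\frac34 .$$

At an anomalous location $Z\sim\operatorname{Bin}(n,1-p)$, where $p=P_v(O_v)\le1/2$. Crowding does not occur if $p=0$. Otherwise, for $1\le z\le N/4$,
$$\frac{\Pr(Z=z-1)}{\Pr(Z=z)}=\frac z{N-z}\cdot\frac p{1-p}\le\frac13 .$$
Therefore
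$$\Pr(y_v=*\mid\text{crowded})=\mathbb E\Big[\frac{N/4-Z}{N-Z}\,\Big|\,Z\le N/4\Big]\le\frac4{3N}\sum_{j\ge1}j3^{-j}=\frac1N\le\frac18 .\qquad\square$$

The next lemma is the main step. It transfers a function from the true law to the pooled law. The mean constraints are preserved for *every* column, and the $r$-th moment does not increase on average. Because there is no loss, the lemma can be applied $T$ times.

**Lemma 10.** *Fix a location and omit its index. Let $g\ge0$ be bounded and measurable, with $A=Pg$. To each column $u_1,\dots,u_N$ one can assign a function $\hat g\ge0$ on the support of $\hat P$ such that:*

*(i) $\hat P\hat g\ge A$.*

*(ii) $\kappa Q\hat g\ge(1-\epsilon)g(z)+\epsilon A$ for each $z\in L$. Here $\kappa=\delta_z$ for a regular column, and $\kappa$ is any law with $\kappa(*)\le1/8$ for a crowded column.*

*(iii) $\mathbb E\,\hat P(\hat g^r)\le P(g^r)$ when the column is IID from $P$.*

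*The function $\hat g$ is bounded by a constant times $\sup g$. It is jointly measurable in the column and in any parameters on which $g$ depends measurably.*

*Proof.* **Construction.** Let $p=P(O)$, and let $c\in[0,A]$ be the unique solution of
$$(1-p)c+\int_O\max(g,c)\,dP=A .$$
Set $\tilde g=\max(g,c)$ on $O$ and $\tilde g=c$ elsewhere. Then $P\tilde g=A$, and $\tilde g\ge g$ on $O$. Wherever $\tilde g\ne g$ we have $\tilde g=c$, so $g^r-\tilde g^r\ge rc^{r-1}(g-\tilde g)$. Hence $P\tilde g^r\le Pg^r$.

Put $B=\tilde g-A$ and $b=A-c$. Then $B\ge-b$, with equality outside $O$. Let $\bar B=\frac1N\sum_iB(u_i)$ and $B^*=\max_iB_+(u_i)$. Define
$$\begin{aligned}&\text{regular:}&&\hat B(z)=\theta B(z)\ \ (z\in L),&&\hat B(*)=-\theta b-\theta N\bar B/Z,\\&\text{crowded:}&&\hat B(\bullet)=4B^*,&&\hat B(*)=-12B^*,\end{aligned}$$
and set $\hat g=(A+\hat B)_+$. Boundedness and measurability follow from these formulas.

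In both cases $\hat P\hat B=0$, which gives (i). In the regular case $\delta_zQ\hat B=(1-\epsilon)B(z)$. In the crowded case $\kappa Q\hat B=\frac12\kappa\hat B\ge B^*\ge(1-\epsilon)B(z)$. This gives (ii).

For (iii), the case where $B=0$ almost surely is immediate, and it includes $A=0$. Otherwise scale so that $A=1$, and put
$$\psi(x)=(1+x)_+^r-1-rx,\qquad\Psi=P\psi(B),\qquad\sigma^2=P[(B+b)^2]>0,\qquad s=r^2\sigma^2/N .$$
Since $B$ and $\hat B$ are centered, it suffices to prove $\mathbb E\hat P\psi(\hat B)\le\Psi$. The function $\psi$ is convex, with $\psi(0)=\psi'(0)=0$. Comparing second derivatives gives, for $x\ge0$,
$$\psi(-x)\le\tfrac{r(r-1)}2x^2\le\psi(x),\qquad\psi(4x)\le4^r\psi(x). \tag{6}$$

**A lower bound on $\Psi$.** The functions $B+b$ and $B_+$ vanish outside $O$. By Cauchy–Schwarz, $b^2\le\sigma^2/2$, so $P(B^2)=\sigma^2-b^2\ge\sigma^2/2$. Also $PB_+=PB_-\ge b/2$, so
$$P(B_-^2)\le b\,PB_-\le2(PB_+)^2\le P(B_+^2).$$
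Hence $P(B_+^2)\ge\sigma^2/4$.

The quadratic lower bound in (6), with exponent $r/2\ge2$ in place of $r$, gives $P\tilde g^{r/2}-1\ge r^2\sigma^2/64$. Jensen's inequality gives $P\tilde g^{r/2}\ge(1+\sigma^2/2)^{r/4}$. Therefore
$$\Psi\ge(P\tilde g^{r/2})^2-1\ge\frac{r^2\sigma^2}{64}\Big(1+\frac{\sigma^2}2\Big)^{r/4}\ge\frac{Ns}{64}\min\{5^r,e^{16s}\}. \tag{7}$$
The last step is immediate if $\sigma^2\ge1248$. Otherwise it follows from $\log(1+\sigma^2/2)\ge\sigma^2/200$ and $16s\le r\sigma^2/800$.

**Regular columns.** With $\xi=-\theta N\bar B/Z$,
$$\hat P\psi(\hat B)=\frac1N\sum_i\psi(\theta B(u_i))+\frac ZN\big[\psi(-\theta b+\xi)-\psi(-\theta b)\big].$$
The first term is nonnegative, and by convexity its expectation is at most $\theta\Psi$. Since $N/Z\le4$, Taylor's formula bounds the second term by
$$-\theta\psi'(-\theta b)\,\bar B+2r^2\bar B^2(1+4\bar B_-)^r. \tag{8}$$

We have $|\psi'(-\theta b)|\le r^2b\le r^2\sigma$, $\mathbb E\bar B=0$ and $\mathbb E\bar B^2\le\sigma^2/N$. By Chebyshev's inequality, crowding has probability at most $4/N$. So
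$$|\mathbb E[\bar B;\text{regular}]|=|\mathbb E[\bar B;\text{crowded}]|\le2\sigma/N,$$
and the linear term in (8) contributes at most $2s$.

For the other term, $\bar B_-\le1$ gives $\mathbb E[\bar B^2(1+4\bar B_-)^r]\le5^r\sigma^2/N$. We also need a bound for small $\sigma$. Since $B+b\ge0$, we have $Pe^{-tB}\le e^{t^2\sigma^2/2}$ for $t\ge0$. By the Chernoff bound, $W=N\bar B_-^2/(2\sigma^2)$ is stochastically smaller than a standard exponential variable. Moreover $4r\bar B_-\le W/2+16s$. Hence
$$\mathbb E[\bar B^2(1+4\bar B_-)^r]\le\frac{\sigma^2}N\Big(1+2e^{16s}\,\mathbb E[We^{W/2}]\Big)\le\frac{9\sigma^2}Ne^{16s}.$$
Altogether (8) contributes at most $20s\min\{5^r,e^{16s}\}$. By (7) this is at most $1280\Psi/N\le\Psi/r$.

**Crowded columns.** By (6) and $r\ge4$,
$$\hat P\psi(\hat B)\le\big(\tfrac34\,4^r+36\big)\psi(B^*)\le4^r\sum_i\psi(B_+(u_i)).$$
Crowding requires that at most $N/4$ of the entries other than $u_i$ lie outside $O$. This event is independent of $u_i$. Its probability is at most $2\Pr(\operatorname{Bin}(N,\frac12)\le N/4)\le2e^{-N/8}$. Crowded columns thus contribute at most $2N4^re^{-N/8}\Psi\le\Psi/r$.

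The total is at most $(\theta+2/r)\Psi\le\Psi$, because $\theta\le1-\epsilon/2=1-2/r$. □

We now prove the theorem. Let $\phi$ be the oracle test and start from $G_0=\phi/\gamma$. Apply Lemma 10 at the locations in turn, each time for every fixed value of the other arguments. This gives a random function $G_T$ on the support of $\hat P$.

Let $\kappa$ be admissible with pattern $a$. Initially $P^{a,\epsilon}G_0\ge1$. At step $v$, replace the $v$-th factor of the measure by $\kappa_vQ_v$. The integral does not decrease, by (i) if $v\notin S$ and by (ii) if $v\in S$. Thus $G_T$ is feasible for (3), whatever the data.

Under $H_0$ each column is independent of those already processed. Repeated use of (iii) gives
$$\mathbb E_0\hat P(G_T^r)\le P(G_0^r)\le\alpha/\gamma^r .$$
The minimizer $G$ of (3) has no larger objective value. Lemma 9 and $\hat PQ=\hat P$ now give $\mathbb E_0\Gamma=\mathbb E_0\hat P(G^r)\le\alpha/\gamma^r$.

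Under $P^a$ the conditional law $\kappa$ of $y$ is admissible, so $\kappa QG\ge1$. We check the hypothesis of Lemma 8(a).

- At a regular anomalous location it holds because $\kappa_v$ is a point mass.
- At a regular nominal location it follows from $1-\theta\ge2/r$.
- At a crowded location $\kappa_vQ_v\le\frac76\hat P_v$. Hence $Q_v(y,\cdot)\ge\frac37\kappa_vQ_v$, and $\frac37\ge\frac2{r+1}$.

Therefore $\mathbb E_a[\Gamma^{-1/r}\mid L]\le1$. □

## 8 Proof of Theorem 3

The exact constant comes from a concavity property of (4).

**Lemma 11.** *Let $r\ge2$. If the odds $o_e$ are independent, discrete and integrable, then*
$$\mathbb E\operatorname{Mod}(\mathcal S,o)\le\operatorname{Mod}(\mathcal S,\mathbb Eo).$$
*For fixed positive odds, the minimizer in (4) is unique and increasing.*

*Proof.* By independence it suffices to let one coordinate have random odds $t$, with mean $\bar t$. Take $G$ feasible at $\bar t$. Fix the other arguments, and let $g_0,g_1$ be the two values of $G$. Put
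$$A=\frac{g_0+\bar tg_1}{1+\bar t},\qquad B=(g_1-A)_+,\qquad G_t(1)=A+B,\qquad G_t(0)=(A-tB)_+ .$$
The mean of $G_t$ at odds $t$ is at least $A$, and $G_t(1)\ge g_1$. So $G_t$ is feasible at odds $t$.

With $\varphi(x)=(A+Bx)_+^r$, its $r$-th moment in this coordinate is
$$\frac{t\varphi(1)+\varphi(-t)}{1+t}=\varphi(1)-\int_0^1\varphi'(1-u-ut)\,du .$$
This is concave in $t$, because $\varphi'$ is convex. Its expectation is therefore at most its value at $\bar t$.

Now $G_{\bar t}=G$ if $g_1\ge g_0$, and otherwise $G_{\bar t}$ is the constant $A$. In either case its $r$-th moment is at most that of $G$. Averaging over the other arguments and taking the infimum over $G$ proves the inequality.

For positive odds, strict convexity gives uniqueness. The minimizer must then equal $G_{\bar t}$, which is increasing in the chosen coordinate. □

Let $U_v$ be the pooled count at $v$, and write $\mathcal S_U$ for the family used by the score. By uniqueness, $G$ is invariant under permutations of the events at each location. We may therefore label these events in random order.

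Given $U$, each nominal event belongs to the test sample independently with probability $1/(n+1)$. Under $H_0$, the vector $y$ thus has law $\nu_{1/n}$. Under the anomaly $a$, the score has the same conditional law as when $y\sim\nu_{1/n}^S$, for any $S$ with count vector $a$. Such an $S$ belongs to $\mathcal S_U$. Applying Lemma 8(b) to the coordinates outside $S$ gives $\mathbb E_a\Gamma^{-1/r}\le1$.

Under $H_0$ we have $\mathbb E_0\Gamma=\mathbb E\operatorname{Mod}(\mathcal S_U,R/n)$. For each $U$ only finitely many $a$ are relevant. By monotone convergence we may assume that $\mathcal A$ is finite.

Split each location into $M$ cells and assign its events to uniformly random cells. The cell counts $U_{vj}$ are independent Poisson variables with means $(n+1)\lambda_v/M$. Let $\mathcal S'$ consist of the sets of cells whose count vector is in $\mathcal A$. Give cell $(v,j)$ the odds $o_{vj}=RU_{vj}/n$, so that $\mathbb Eo_{vj}=\Lambda\lambda_v/M$.

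As $M\to\infty$, the probability that some cell contains two events tends to zero. If none does, take any feasible function for $(\mathcal S',o)$ and set its arguments at empty cells to zero. The result is feasible for $(\mathcal S_U,R/n)$ and has the same objective value. Since every modulus is at most one, Lemma 11 gives
$$\mathbb E_0\Gamma\le\limsup_{M\to\infty}\operatorname{Mod}(\mathcal S',\mathbb Eo).$$

Under $\nu_{\mathbb Eo}$ the count vector converges in total variation to a Poisson vector with means $\Lambda\lambda$. Under $\nu_{\mathbb Eo}^S$ it converges to that vector plus the count vector of $S$. For $0<\gamma'<\gamma$, the function $\phi(\text{counts})/\gamma'$ is therefore feasible for large $M$. Its objective value has limit at most $\alpha/\gamma'^r$. Let $\gamma'\uparrow\gamma$. □

## 9 Proof of Theorem 4

(a) Choose $b$ and $w$ such that $\Lambda<b<\sigma^2$, where $\sigma^2=1+1/(n+w^{-2})$. Put $\mu=\sqrt{2b\log T}$. Consider the intensities with $|\lambda_v-K|\le K^{3/4}$, and anomalies that add $k=\lceil\mu\sqrt K\rceil$ events at one location. We let $K\to\infty$ first and then $T\to\infty$.

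The oracle standardizes each count using its known mean, and rejects if one exceeds $\sqrt{2\log T}$. The anomaly shifts a standardized count by $\mu/\sqrt\Lambda+o(1)$. Since $b>\Lambda$, both errors tend to zero uniformly, by the central limit theorem.

For the lower bound choose the location uniformly, and let $\lambda_v=K+\sqrt K\vartheta_v$. The $\vartheta_v$ are independent $\mathcal N(0,w^2)$ variables conditioned on $|\vartheta_v|\le K^{1/4}$. The test counts and training totals are sufficient statistics. Adding independent uniform variables on $[0,1)$ to these integers loses no information.

By the local limit theorem and Scheffé's lemma, the centered and rescaled pairs converge in total variation to
$$\big(\vartheta_v+Z_v+\mu\,\mathbb I_{\{v\text{ anomalous}\}},\ \ \vartheta_v+Z_v'/\sqrt n\big).$$
Here $\vartheta_v\sim\mathcal N(0,w^2)$, and $Z_v,Z_v'$ are independent standard normal variables. Given the second coordinate, the first has null variance $\sigma^2$. The likelihood ratio of the two mixtures is therefore
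$$\frac1T\sum_v e^{u\xi_v-u^2/2},\qquad u^2=2\beta\log T,\qquad\beta=b/\sigma^2<1,$$
where the $\xi_v$ are IID standard normal under the null.

Restrict each term to the event $\xi_v\le\sqrt{2\log T}$. The discarded part has mean tending to zero. The remaining average has variance at most $T^{-(1-\sqrt\beta)^2}$. Hence the likelihood ratio tends to one in $L^1$, and the smallest possible sum of errors tends to one.

(b) We have $(1-\epsilon)^{-2}<1+1/n$, so we can take $b>(1-\epsilon)^{-2}$ in the construction above. Replace each location by $M$ binary locations with success probability $\lambda_v/M$ and atypical set $\{1\}$. A pattern writes ones at any $k$ members of one group. Under the prior these are chosen uniformly.

Let $M\to\infty$ before the other limits. Under either hypothesis, the data are within $o(1)$ in total variation of data obtained by scattering the Poisson events uniformly within their groups. So the lower bound persists. Dilution leaves a standardized group shift of $(1-\epsilon)\mu+o(1)$ in probability, and the oracle still succeeds. □

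## 10 Proof of Theorem 5 and Extension to Markov Fields

Put $\zeta=e^{-2m\epsilon^2}$. Since $me^{-m\epsilon^2}\le\epsilon^{-2}$ and $\alpha_0\le2^{-r}\le\epsilon^2$, the choice of $m$ gives
$$(2m+4)T\zeta\le\alpha_0. \tag{9}$$

By Hoeffding's inequality, an empirical $t$-quantile of $m$ observations exceeds the true $(t+\epsilon)$-quantile with probability at most $\zeta$. It falls below the true $(t-\epsilon)$-quantile with probability at most $\zeta$. In particular, for fixed $z$, each inequality in
$$D_v^-(z)\le\hat D_v(z)\le D_v^+(z) \tag{10}$$
fails with probability at most $\zeta$.

Let $\mathcal E$ be the event that $\rho_v^-\le\hat\rho_v\le\rho_v^+$ and $P_v(O_v)\le1/2$ for all $v$. Apply (10) to each point of the second batch. Then apply the quantile bound on that batch to $D_v^-$, to $D_v^+$ and, conditionally on the first batch, to $\hat D_v$. This gives $\Pr(\mathcal E^c)\le(2m+3)T\zeta$.

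Condition on the first two batches and suppose that $\mathcal E$ holds. Let $W_v=\{\hat D_v>D_v^+\}$. Modify the oracle test so that it also rejects whenever some $x_v\in W_v$. Its false alarm probability increases by at most $\sum_vP_v(W_v)$. The unconditional expectation of this sum is at most $T\zeta$.

A pattern in $\hat{\mathcal A}$ either belongs to $\mathcal A^+(P)$ or has a value in some $W_v$. In the second case that value survives dilution with probability $1-\epsilon\ge1/2$. So the modified test has power at least $1/2$ against every diluted pattern in $\hat{\mathcal A}$. For a nominal sample, Theorem 2 and (9) now give
$$\Pr(\Gamma>\delta^r)\le\Pr(\mathcal E^c)+(2/\delta)^r(\alpha_0+T\zeta)\le3\delta^2. \tag{11}$$

Next fix $a\in\mathcal A^-(P)$. If $\mathcal E$ holds and the lower bound in (10) holds at every $a_v$, then $a\in\hat{\mathcal A}$. Hence, under this anomaly,
$$\Pr(\Gamma\le\delta^r)\le\Pr(\mathcal E^c)+T\zeta+\delta\le2\delta. \tag{12}$$
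The rank rule misses with probability at most $2\delta+3\ell\delta^2\le5\delta$. Its false alarm bound was established in Sec. 3.1. This proves Theorem 5.

For Corollary 6, score a sample $(\omega,x)$ as follows. At each $v$, use the first $3m$ of the $\lceil12m/q\rceil$ training samples whose boundary value equals $c_v(\omega)$. If some location has too few, return the score zero. By the Chernoff bound this has probability at most $Te^{-3m}\le\delta$.

Given all separating variables, the selected values are independent with laws $P_v(\cdot\mid c_v(\omega))$. The preceding argument therefore applies to $P^\omega$. Its null bound is affine in the oracle's conditional false alarm probability, so averaging over $\omega$ gives (11) again. The bound (12) increases by at most $\delta$. Under the null the test and calibration scores remain exchangeable. □

## 11 Proof of Proposition 7

In both parts we bound total variation by half the null standard deviation of the likelihood ratio.

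(a) Use the discrete metric on $\{0,1\}$, and let $\mathcal M$ consist of the single-location profiles of amplitude one. Each $P_v$ is either $\delta_0$ or uniform. Both $\mathcal A^-(P)$ and $\mathcal A^+(P)$ then consist of the patterns that write a one at a location with law $\delta_0$. The oracle has no false alarms and has power $1-\epsilon$ against diluted patterns.

Choose the types by independent fair coins. Under the alternative, choose a uniform location, give it the law $\delta_0$, and write a one there. The column $(1,0,\dots,0)$ has null probability $2^{-n-2}$. The likelihood ratio is $2^{n+2}/T$ times the number of such columns, so its variance is at most $2^{n+2}/T$.

(b) Put $h=(n^2T)^{-1/3}\le1/2$. Let $P_v=(1-h)\delta_0+h\delta_{z_v}$, with the $z_v$ independent and uniform on $\{1,\dots,K\}$. The oracle rejects when some $\eta_v\notin\{0,z_v\}$, and has the stated errors.

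Suppress the anomaly if the training values at its location are not all zero. This changes the alternative by at most $nh$ in total variation. Given all-zero training values, every test value has null probability at least $h/K$. The likelihood ratio of the modified alternative is thus an average of $T$ independent terms, each with second moment at most $1/h$.

The total variation distance between the original mixtures is at most
$$nh+\tfrac12(hT)^{-1/2}=\tfrac32(n/T)^{1/3}.$$
This bounds the average over $(z_v)$ of power minus false alarm probability. It therefore bounds that difference for some choice of $(z_v)$. □
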